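\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{parskip}

\newcommand\cO{\mathcal O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bit-by-Bit Sampling of Contingency Tables:\\ A Short Proof via Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the algorithm of DeSalvo and Zhao, with its boundary probabilities as corrected by DeSalvo, returns a uniform $m\times n$ contingency table using an expected $O(mn\log M)$ random bits, where $M$ is the largest margin. The proof checks that the digits of a uniform table, read in the right order, form a run of the algorithm. The same observation shows that a variant needs at most two bits more than the entropy.
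\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

A contingency table is a matrix of nonnegative integers with prescribed row and column sums, called its margins. One way to assess an observed table is to compare it with a uniformly random table having the same margins~\cite{DE}. Methods of simulation include Markov chains~\cite{DS}, sequential importance sampling~\cite{CDHL}, and exact samplers that rely on counting~\cite{MH} or on sparsity~\cite{AGW}. A recent preprint~\cite{OpenAI} announces an exact sampler with polynomial expected running time for all margins. Our concern is the amount of randomness that a sampler uses.

DeSalvo and Zhao~\cite{DZ} introduced a sampler that writes a table one binary digit at a time. Their main theorem~\cite[Theorem~2.3]{DZ} bounds its expected number of random bits by $O(mn\log M)$, and~\cite[Lemma~4.1]{DZ} asserts that its output is uniform. We prove the two assertions together. In~\cite{DZ}, nearly all the work goes into the second. The table is modelled by conditioned geometric variables, and a rejection probability is computed for each digit, with separate cases near the boundary. The binary levels are then joined by induction, using probabilistic divide-and-conquer~\cite{AD}.

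The closest work, and the simplest earlier proof that we know, is due to DeSalvo~\cite{D26}, who corrects the boundary probabilities and dispenses with the geometric variables. His Theorem~9 proves uniformity by induction on the level: a telescoping product gives the law of the matrix of lowest digits, a bijection identifies the remainder with a smaller instance, and the two probabilities are multiplied. His Proposition~10 charges two random bits to each digit. It also invokes the theorem of Han and Hoshi~\cite{HH} to show that the entropy plus three bits suffice when one uniform variable drives the whole run.

\subsection{Approach}

We start from the desired output. Take a uniform table $X$, and let the algorithm copy its digits from $X$. The output is then $X$, and it remains only to check that copying obeys the rules of the algorithm. This follows from one identity, equation~\eqref{eq:S}, which holds at every step of every level. The law of a level is never computed, and there is no induction through smaller instances. The same identity covers the boundary cells and the sorting of rows and columns.

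If $X$ is specified by its position in a list, the copying can actually be carried out, and that position is the only random input. This replaces the theorem of Han and Hoshi by a geometric series, and lowers the excess over the entropy from three bits to two.

The general principles are classical. Sampling from counts of completions, and recovering an object from its position in a list, are the recursive and unranking methods of Nijenhuis and Wilf~\cite{NW}. Matching the conditional law of each digit is already the aim in~\cite{DZ}. The two-bit cost of a comparison~\cite{KY} is used here just as in~\cite{DZ,D26}, and we have not shortened that three-sentence step. Our simplification lies in the proof of uniformity and in the bound for a single uniform variable.

Section~\ref{sect:main} states the algorithms and theorems, and Section~\ref{sect:bits} proves two standard facts about random bits. The main theorem is proved in Section~\ref{sect:proof}, and the sharper bound for the variant in Section~\ref{sect:single}. No cited result is used in the proofs.

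\section{Main Algorithms}\label{sect:main}

\subsection{One uniform variable per digit}

Let $r=(r_1,\ldots,r_m)$ and $c=(c_1,\ldots,c_n)$ be vectors of nonnegative integers with the same sum, and let $M\ge1$ be their largest entry. Write $E$ for the set of tables with margins $(r,c)$. It is nonempty, since units can be placed one at a time in any row and column that are not yet full.

For a set $\cO$ of cells, let $E(\rho,\gamma,\cO)$ be the set of tables with margins $(\rho,\gamma)$ whose entries in $\cO$ are even, and let $\Sigma(\rho,\gamma,\cO)$ be its size. This is $0$ if a margin is negative. We write $e_i$ for a unit vector. Each occurrence of $U$ in an algorithm is a new independent uniform variable on $[0,1)$, whose binary digits are fair bits generated on demand.

\begin{algorithm}[H]
\caption{The sampler of~\cite{DZ}, with the correction of~\cite{D26}}
\label{alg:main}
\begin{algorithmic}[1]
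\STATE $t\leftarrow$ the $m\times n$ zero matrix; $(\rho,\gamma)\leftarrow(r,c)$
\FOR{each level $b=0,1,\ldots,\lceil\log_2M\rceil$}
  \STATE order the rows by increasing $\rho_i$ and the columns by increasing $\gamma_j$, breaking ties by any fixed rule; $\cO\leftarrow\emptyset$
  \FOR{each column $j$ in order, and within it each row $i$ in order}
    \IF{$j$ is the last column}\label{line:first}
      \STATE $\epsilon\leftarrow\rho_i\bmod2$\label{line:row}
    \ELSIF{$i$ is the last row}
      \STATE $\epsilon\leftarrow\gamma_j\bmod2$\label{line:column}
    \ELSE
      \STATE $a_k\leftarrow\Sigma(\rho-ke_i,\ \gamma-ke_j,\ \cO\cup\{(i,j)\})$ for $k=0,1$
      \STATE $\epsilon\leftarrow0$ if $U<a_0/(a_0+a_1)$, and $\epsilon\leftarrow1$ otherwise\label{line:test}
    \ENDIF\label{line:last}
    \STATE $t_{ij}\leftarrow t_{ij}+2^b\epsilon$; \ $\rho_i\leftarrow\rho_i-\epsilon$; \ $\gamma_j\leftarrow\gamma_j-\epsilon$; \ $\cO\leftarrow\cO\cup\{(i,j)\}$
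  \ENDFOR
  \STATE $(\rho,\gamma)\leftarrow(\rho/2,\gamma/2)$
\ENDFOR
\RETURN $t$
\end{algorithmic}
\end{algorithm}

In words, level $b$ writes the coefficient of $2^b$ in every entry. The \emph{boundary cells}, those in the last row or column of the current order, are filled by parity. Every other cell is decided by a ratio of counts.

\begin{theorem}\label{thm:main}
For all margins $(r,c)$, Algorithm~\ref{alg:main} returns a uniformly random element of $E$, and the expected number of fair bits that it uses is at most
\[
2(m-1)(n-1)\bigl(\lceil\log_2M\rceil+1\bigr).
\]
This is $O(mn\log M)$ for $M\ge2$, and $O(mn)$ for $M=1$. The bound on the number of bits remains valid if the thresholds in Line~\ref{line:test} are replaced by any numbers in $[0,1]$ determined by the past.
\end{theorem}

\begin{remark}
The listing in~\cite{DZ} differs from Algorithm~\ref{alg:main} in two ways. The first is bookkeeping: it halves each column sum as soon as that column is finished, and it undoes the sorting only on the matrix of digits. The counts need all margins on one scale and with consistent labels, so we halve at the end of a level and keep the labels fixed.

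Second, in the next-to-last row and column,~\cite[(4)--(6)]{DZ} uses other thresholds, weighted by powers of $1+m/c_j$. DeSalvo~\cite[Section~3]{D26} points out that the plain ratio should be used there too; see also~\cite[(13)]{D17}. Uniformity fails without a correction. For $r=c=(1,1)$, the weights in~\cite[(6)]{DZ} for the two tables are $9$ and $3$. The bound on random bits is unaffected, so the last sentence of Theorem~\ref{thm:main} covers~\cite[Theorem~2.3]{DZ} with the printed thresholds as well.
\end{remark}

\begin{remark}
As in~\cite{DZ}, only random bits are counted. The time needed to evaluate $\Sigma$ is studied in~\cite{D26}.
\end{remark}

\subsection{One uniform variable per table}

The following variant is not needed for Theorem~\ref{thm:main}. Up to the order of the digits $0$ and $1$, it is the interval refinement of~\cite[Proposition~10]{D26}, written with integers.

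\begin{algorithm}[H]
\caption{The same sampler, driven by one integer}
\label{alg:single}
\begin{algorithmic}[1]
\STATE $I\leftarrow\lfloor\,|E|\,U\rfloor$
\STATE run Algorithm~\ref{alg:main} with Line~\ref{line:test} replaced by:\\
\quad if $I<a_0$ then $\epsilon\leftarrow0$; otherwise $\epsilon\leftarrow1$ and $I\leftarrow I-a_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Algorithm~\ref{alg:single} returns a uniformly random element of $E$, and the expected number of fair bits that it uses is at most
\[
\log_2|E|+2\ \le\ (m-1)(n-1)\log_2(M+1)+2.
\]
\end{theorem}

For comparison, every exact sampler uses at least $\log_2|E|$ bits on average~\cite{KY}.

\section{Background}\label{sect:bits}

Theorem~\ref{thm:main} needs only the first of the following two lemmas.

\begin{lemma}[see \cite{KY}]\label{lem:two}
For every $p\in[0,1]$, the test $U<p$ can be decided with two fair bits on average.
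\end{lemma}

\begin{proof}
Fix a binary expansion $0.p_1p_2\ldots$ of $p$, and reveal the digits of $U$ until one differs from the corresponding digit of $p$. Outside the null event $U=p$, that digit decides the test. The digits differ independently with probability $1/2$, so the mean waiting time is $2$.
\end{proof}

The tail estimate in the next proof appears in Aspnes's analysis of range coding~\cite{Aspnes}. Other generators with the same bound are given in~\cite{KY,Lumbroso}.

\begin{lemma}\label{lem:integer}
For every integer $N\ge1$, the value of $\lfloor NU\rfloor$ can be found with at most $\log_2N+2$ fair bits on average.
\end{lemma}

\begin{proof}
The first $k$ bits place $U$ in one of $2^k$ equally likely intervals. Another bit is needed only if the interior of that interval contains a multiple of $1/N$, which has probability at most $N2^{-k}$. Write $N=2^h\theta$ with $h$ an integer and $1\le\theta<2$. The expected number of bits is at most
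\[
\sum_{k\ge0}\min(1,N2^{-k})=h+1+\theta\le h+2+\log_2\theta=\log_2N+2,
\]
since $\theta-1\le\log_2\theta$ on $[1,2]$ by concavity.
\end{proof}

\section{Proof of uniformity and of the bit bound}\label{sect:proof}

The \emph{copying run} of a table $x\in E$ is Algorithm~\ref{alg:main} with Lines~\ref{line:first}--\ref{line:last} replaced by the instruction: let $\epsilon$ be the coefficient of $2^b$ in the binary expansion of $x_{ij}$. This run returns $x$, because no entry of $x$ exceeds $M$.

\begin{lemma}\label{lem:copy}
Pause a copying run just before it writes a digit, and let $S$ be the set of tables in $E$ that have all the digits written so far. At a boundary cell, every table in $S$ has the next digit prescribed by Line~\ref{line:row} or~\ref{line:column}. At any other cell, exactly $a_k$ tables in $S$ have next digit $k$, for $k=0,1$.
\end{lemma}

\begin{proof}
Suppose that the run is at level $b$ and cell $(i,j)$. The updates keep the margins of $t$ equal to $(r-2^b\rho,\,c-2^b\gamma)$, and $t$ holds the lowest $b+1$ digits of the cells in $\cO$ and the lowest $b$ digits of the others. Hence
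\begin{equation}\label{eq:S}
S=\{\,t+2^by:\ y\in E(\rho,\gamma,\cO)\,\},
\end{equation}
and the next digit of $t+2^by$ is $y_{ij}\bmod2$. If $j$ is the last column, the rest of row $i$ lies in $\cO$, so $y_{ij}\equiv\rho_i\pmod 2$. Likewise $y_{ij}\equiv\gamma_j\pmod 2$ if $i$ is the last row. Finally, subtracting $k$ from $y_{ij}$ maps the tables $y$ with $y_{ij}\equiv k\pmod 2$ bijectively onto the set counted by $a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the copying run of a uniform table $X\in E$. The position of each digit is determined by the digits before it, so conditioning on the run so far is conditioning on $X\in S$. This leaves $X$ uniform on $S$. By Lemma~\ref{lem:copy}, the next digit then has exactly the law that Algorithm~\ref{alg:main} gives it. The two runs have the same initial state and the same transition rule, hence the same law. Therefore the output of Algorithm~\ref{alg:main} is distributed as $X$.

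Line~\ref{line:test} is executed $(m-1)(n-1)$ times at each of the $\lceil\log_2M\rceil+1$ levels. By Lemma~\ref{lem:two}, each execution costs two bits on average given the past, whatever its threshold.
\end{proof}

\begin{remark}
The equality of laws also shows that Algorithm~\ref{alg:main} never divides by zero or halves an odd number. Indeed, in a copying run $a_0+a_1=|S|\ge1$, and at the end of level $b$ the vectors $\rho$ and $\gamma$ are the margins of the even matrix $(X-t)/2^b$.
\end{remark}

\section{Tables from a single uniform variable}\label{sect:single}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
List the tables of $E$ in the lexicographic order of the digit strings written by their copying runs. These strings are distinct, since a string determines the output. Let $X$ be the table with exactly $\lfloor\,|E|\,U\rfloor$ predecessors, so that $X$ is uniform.

We claim that Algorithm~\ref{alg:single} performs the copying run of $X$, with $I$ always equal to the number of tables in $S$ that precede $X$. This is true at the start, and Lemma~\ref{lem:copy} shows that each step preserves it. At a boundary cell, the correct digit is written and neither $S$ nor $I$ changes. At any other cell, the first $a_0$ tables of $S$ have next digit $0$ and the rest have next digit $1$. So if $I<a_0$, the next digit of $X$ is $0$ and none of its predecessors leaves $S$. Otherwise the digit is $1$ and exactly $a_0$ predecessors leave. This proves the claim, and the output is $X$.

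The only random input is $\lfloor\,|E|\,U\rfloor$, whose cost is bounded by Lemma~\ref{lem:integer}. Lastly, a table is determined by its entries outside one row and one column, so $|E|\le(M+1)^{(m-1)(n-1)}$.
\end{proof}

\end{document}
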